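# Counting the Local Minima of ReLU Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the spurious local minima of the least-squares loss for a planted Rectified Linear Unit (ReLU) with $n$ samples in dimension $d$. Their expected number is the same binomial sum for every symmetric feature distribution that puts no mass on hyperplanes. As a consequence, gradient descent from zero recovers the planted weights from $4.41d$ samples under every such distribution, with exponentially small failure probability and no moment assumption. For Gaussian features and a convex constraint, the landscape is governed by two cones, one at the planted vector and one at the origin. We find the optimal sample bound in terms of their Gaussian widths. For an $\ell_1$ constraint, in the regime where projected gradient descent is known to succeed, the logarithm of the number of spurious minima has order $n^{2/3}(s\log(ed/n))^{1/3}$, where $s$ is the effective sparsity. In that regime more data creates more local minima.

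## 1 Introduction

Suppose we observe features $x_1,\dots,x_n\in\mathbb R^d$, stored as the rows of a matrix $X$, and labels $y_i=\max(0,\langle x_i,w^*\rangle)$ generated by a fixed unknown $w^*\ne0$. Given a convex regularizer $\mathcal R$, the least-squares estimate solves

$$\min_{w\in\mathcal K}\ \mathcal L(w):=\frac1n\sum_{i=1}^n\big(\max(0,\langle x_i,w\rangle)-y_i\big)^2,\qquad \mathcal K=\{w:\mathcal R(w)\le\mathcal R(w^*)\}.\tag{1.1}$$

Every closed convex set containing $w^*$ arises in this way, including $\mathbb R^d$.

Soltanolkotabi [1] proved that for Gaussian features, projected gradient descent started at zero finds $w^*$ from a constant multiple of the number of samples that linear measurements would require. His proof follows one trajectory, whose first step lands near $w^*$ and whose later steps contract. It shows that this trajectory avoids the bad local minima of (1.1), without deciding whether there are any.

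How many spurious local minima does (1.1) have? How many samples remove them? Do the answers depend on the features being Gaussian? In this paper we show that these questions have exact answers to a surprising extent. The reason is that a local minimizer either fits a sample perfectly or is inactive on it, which turns the landscape into a problem about hyperplane arrangements.

## 2 Precise measures for the landscape

The spurious minimizers of (1.1) form flat convex sets, so we count components. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathcal B^d$ and $\mathbb S^{d-1}$ are the unit ball and sphere.

**Definition 2.1 (Traps).** A *trap* is a connected component of the set of local minimizers of $\mathcal L$ on $\mathcal K$ that have positive loss. We write $N$ for the number of traps. The problem is *benign* if $w^*$ is its only local minimizer.

To measure the effect of the constraint we use the Gaussian width $\omega(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}\langle g,u\rangle$, where $g\sim\mathcal N(0,I)$.

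**Definition 2.2 (The two cones).** Let $\mathcal C_0$ and $\mathcal C_1$ be the closed cones generated by $\mathcal K-w^*$ and by $\mathcal K$, respectively. Set
$$n_0=\omega^2(\mathcal C_0\cap\mathcal B^d),\qquad n_1=\omega^2(\mathcal C_1\cap\mathcal B^d).$$

The number $n_0$ is the minimal sample function of [1]. The number $n_1$ measures $\mathcal K$ as seen from the origin and does not appear there. The two combine as follows.

**Definition 2.3 (Landscape threshold).** For $a,b>0$ and independent standard normal variables $g_0,g_1$, set
$$\Lambda(a,b)=\frac{2}{\mathbb E\min(g_0^2/a,\ g_1^2/b)}=\frac{\pi ab}{a\arctan\sqrt{b/a}+b\arctan\sqrt{a/b}-\sqrt{ab}}.$$

The second expression follows by polar coordinates. The function $\Lambda$ is increasing and homogeneous of degree one. It extends continuously to $[0,\infty)^2$ with $\Lambda(0,b)=\Lambda(b,0)=2b$, and
$$2\max(a,b)\le\Lambda(a,b)\le\frac{2\pi}{\pi-2}\max(a,b)\le5.51\max(a,b).\tag{2.1}$$

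## 3 Theoretical results for the local minima

We consider the projected gradient updates
$$w_{\tau+1}=\mathcal P_{\mathcal K}\big(w_\tau-\mu\nabla\mathcal L(w_\tau)\big),\qquad 0<\mu\le \frac{n}{2\|X\|^2}.\tag{3.1}$$
Up to normalization, the generalized gradient is that of [1]:
$$\nabla\mathcal L(w)=\frac1n\sum_{i=1}^n\big(\max(0,\langle x_i,w\rangle)-y_i\big)\big(1+\operatorname{sgn}\langle x_i,w\rangle\big)x_i,\qquad\operatorname{sgn}0=0.$$

**Theorem 3.1.** *Let $\mathcal K=\mathbb R^d$. Suppose the $x_i$ are independent, each $x_i$ has the same law as $-x_i$, and $\mathbb P(\langle x_i,v\rangle=0)=0$ for every $v\neq0$. Then for all $n,d\ge1$,*
$$\mathbb E N=2^{-n}\left[\sum_{m=1}^d(2^m-1)\binom nm-\binom{n-1}{d}\right].\tag{3.2}$$
*Moreover, outside an event of probability at most*
$$2^{-n}\sum_{m=0}^d2^m\binom nm,\tag{3.3}$$
*the problem is benign and the updates (3.1) converge to $w^*$ from every $w_0$ with $\|w_0-w^*\|\le\|w^*\|$. For $w_0=0$ they obey $\|w_\tau-w^*\|\le\rho^\tau\|w^*\|$, with $\rho<1$ depending on the data and on $\mu$.*

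Let $H$ be the binary entropy in bits. For $n\ge2d$, the bound (3.3) is at most $2^{-n(1-d/n-H(d/n))}$. This is exponentially small once $n/d$ exceeds
$$\alpha_\star=4.403\ldots,\qquad\text{the root in }(2,\infty)\text{ of }\ H(1/\alpha)=1-1/\alpha.$$
For instance, $n\ge5d$ gives failure probability at most $e^{-n/20}$. Conversely, $\mathbb EN\ge2^{-n}(2^d-2)\binom nd$, which is exponentially large when $n/d\to\alpha\in[2,\alpha_\star)$.

The theorem allows features with infinite mean, dependent coordinates or arbitrarily ill-conditioned covariance, and each sample may have its own law. The rate $\rho$ must depend on the data, because the hypotheses are invariant under invertible linear maps.

In the remaining theorems the $x_i$ are i.i.d. $\mathcal N(0,I)$. *With high probability* means with probability at least $1-Ce^{-cn}$. The constants $C,c>0$ depend only on $\epsilon$, or on $a,b$ in Theorem 3.2(ii).

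**Theorem 3.2.** *Let $\mathcal K$ be a closed convex set containing $w^*$, and let $\epsilon\in(0,1)$.*

*(i) If $n\ge(1+\epsilon)\Lambda(n_0,n_1)$, then with high probability the problem is benign and the updates (3.1) from $w_0=0$ converge to $w^*$.*

*(ii) The function $\Lambda$ is optimal. If $a,b>0$ and $\Lambda(a,b)>1$, then for all large $n$ there are $d,w^*,\mathcal K$ with $n_0\le an$ and $n_1\le bn$ for which $N\ge1$ with high probability.*

*(iii) For every $\mathcal K$, if $n\le(2-\epsilon)n_1$ then $N\ge1$ with high probability. If $n\le(2-\epsilon)n_0$, then with high probability $w^*$ is not the only global minimizer.*

Thus every convex constraint has its transition between $2$ and $5.51$ times $\max(n_0,n_1)$. If $\mathcal K$ is a cone, such as the cone of monotone vectors, then $\mathcal C_1\subset\mathcal C_0$. In that case $5.51n_0$ samples give a benign problem, even when $n\ll d$.

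If $\mathcal R$ is a norm, then $\mathcal C_1=\mathbb R^d$ and $d-1\le n_1\le d$. So for every norm with $n_0=o(d)$, traps disappear at the sharp threshold $n=(2+o(1))d$. This is far beyond the $O(n_0)$ samples that suffice in [1]. For the $\ell_1$ norm we can count the traps in this gap.

**Theorem 3.3.** *There are numerical constants $C_0,C,c>0$ with the following property. Let $\mathcal R=\|\cdot\|_1$, let $w^*$ be $k$-sparse, and assume $C_0k\log(ed/k)\le n\le d/2$. Put*
$$s=\|w^*\|_1^2/\|w^*\|^2,\qquad\theta=s\log(ed/n),\qquad Q=n^{2/3}\theta^{1/3}.$$
*Then with probability at least $1-Ce^{-cQ}$,*
$$e^{cQ}\le N\le e^{CQ},$$
*and every trap lies within distance $C\sqrt{\theta/n}\,\|w^*\|$ of the origin.*

The exponent $Q$ increases with $n$ throughout this range. The traps cluster around the point where the algorithm of [1] starts, and its first step jumps over all of them.

Finally, we return to the unconstrained problem. There $(2+\epsilon)d$ samples determine $w^*$, but they need not remove the traps.

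**Theorem 3.4.** *Let $\mathcal K=\mathbb R^d$.*

*(i) If $n\ge(1+\epsilon)\frac{2\pi^2}{\pi^2-4}d$, and in particular if $n\geq 3.37d$, then with high probability the problem is benign, and the updates (3.1) with $w_0=0$ and $\mu=1/8$ obey $\|w_\tau-w^*\|\le(1-c)^\tau\|w^*\|$.*

*(ii) If $n\le2.05d$, then $\mathbb P(N\ge1)\to1$ as $n\to\infty$.*

## 4 Discussions and prior art

Gradient methods for one ReLU have been studied well beyond the Gaussian model of [1]. Yehudai and Shamir [2] treat the population loss under a lower bound on two-dimensional marginal densities. Frei, Cao and Gu [3] give risk bounds for bounded features. The monotonicity inequality behind our Lemma 5.2 comes from these two papers. Wang et al. [4] use a convex surrogate under margin and tail conditions, and Young [5] studies online SGD for product distributions and smooth activations. Chen and Maleki [6] analyze a variant of the algorithm of [1] for sparse weights. Several of these works handle noise, which we do not. To our knowledge, no earlier result gives exact recovery by gradient descent on (1.1) from $O(d)$ samples without a quantitative assumption on the distribution.

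Our subject is the loss (1.1) itself. If recovery is the only goal, one can solve the linear equations given by the positive labels [8]. The second claim of Theorem 3.2(iii) is the known transition for linear measurements [22] applied to those equations.

The closest explicit constants come from injectivity of ReLU layers. A Gaussian layer is injective exactly when every nonzero vector activates at least $d$ rows [9, 10]. By Lemma 5.1, this excludes traps for all $w^*$ simultaneously. Maillard et al. [10] prove injectivity above about $7.65d$ and predict a threshold near $6.698d$, and Xie [11] establishes the variational formula behind that prediction. For a fixed $w^*$ we need $3.37d$ Gaussian samples, or $4.41d$ samples from any distribution in Theorem 3.1.

A single neuron can have exponentially many local minima on specially designed data [12, 13]. For smooth losses and Gaussian features, critical points and local minima have been counted asymptotically [15, 16]. Karhadkar et al. [14] count activation regions without bad minima in wider networks. Lai et al. [7] observe, for feature matrices of full row rank, that a stationary point fits each sample or leaves it inactive. We are not aware of an earlier exact count or of an earlier threshold for the constrained landscape.

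The sign-flipping argument behind (3.2) is that of Wendel [17] and Cover [18], and (3.3) has the form of a sample compression bound [19]. Our Gaussian arguments use Gordon's comparison [20, 21] and, in Section 5.5, a conditioning step of the kind used by Bolthausen [24]. The number $\pi/(\pi-2)$ also appears as a squared condition number in phase retrieval [23].

Two constants remain undetermined. We place the unconstrained Gaussian transition only between $2.05d$ and $3.37d$. Also, $\alpha_\star$ is the exact threshold for $\mathbb EN$, but we do not know whether some distribution has traps with non-vanishing probability up to $\alpha_\star d$.

## 5 Proofs

### 5.1 Preliminaries

By scaling we assume $\|w^*\|=1$. Write $t_\pm=\max(\pm t,0)$, $\xi=Xw^*$ and $P=\{i:\xi_i>0\}$. Given $w$, put $h=w-w^*$ and $z=Xw$, and let $w_\perp=h_\perp$ be the component orthogonal to $w^*$.

We call $w$ a *partial fit* if $z$ belongs to
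$$\mathcal A=\prod_{i=1}^n\big((-\infty,0]\cup\{y_i\}\big).$$
Both $0$ and $w^*$ are partial fits. Considering the two signs of $\xi_i$ gives
$$D(w)^2:=\operatorname{dist}(Xw,\mathcal A)^2=\sum_{i=1}^n\min\big(\langle x_i,w\rangle_+,\,|\langle x_i,h\rangle|\big)^2.\tag{5.1}$$
For $S\subset P$ define
$$F_S=\{w:\ z_i=y_i\text{ on }S,\quad z_i<0\text{ on }P\setminus S,\quad z_i\le0\text{ off }P\}.$$
The first two lemmas are deterministic.

**Lemma 5.1.** *The local minimizers of $\mathcal L$ on $\mathcal K$ are the points of $\bigcup_{S\subset P}(\mathcal K\cap F_S)$. The traps are the nonempty sets $\mathcal K\cap F_S$ with $S\ne P$.*

**Proof.** At a point of $F_S$, each summand of $\mathcal L$ is zero or locally constant, so the point is a local minimizer.

Conversely, move from $w\in\mathcal K$ along the segment to $w^*$, which lies in $\mathcal K$. Each summand is nonincreasing because the ReLU is monotone. The $i$-th summand decreases strictly from the start if $0<z_i\ne y_i$ or if $z_i=0<y_i$. Neither case can occur at a local minimizer, which therefore lies in some $F_S$.

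The sets $F_S$ are convex with disjoint closures, and $\mathcal L=\frac1n\sum_{i\in P\setminus S}y_i^2$ on $F_S$. This gives the last claim. ∎

**Lemma 5.2.** *Let $r_i(w)=\frac12(1+\operatorname{sgn}z_i)((z_i)_+-y_i)$. Then $\|r(w)\|\ge D(w)$, and the updates (3.1) obey*
$$\|h_{\tau+1}\|^2\le\|h_\tau\|^2-\frac{2\mu}{n}\|r(w_\tau)\|^2.\tag{5.2}$$
*Suppose that $y\ne0$ and that all partial fits in $\mathcal K$ belong to $\{0,w^*\}$. Then the problem is benign, and $w_\tau\to w^*$ whenever $\|h_0\|\le1$.*

**Proof.** The $i$-th term of (5.1) vanishes if $z_i\le0$ and is at most $(z_i-y_i)^2=r_i^2$ otherwise. Hence $\|r\|\ge D$.

Since the ReLU is monotone and 1-Lipschitz, $r_i=\lambda_i(z_i-\xi_i)$ with $\lambda_i\in[0,1]$. Thus $\langle r,Xh\rangle\ge\|r\|^2$. As $\nabla\mathcal L=\frac2nX^Tr$ and $\mathcal P_{\mathcal K}$ is nonexpansive,
$$\|h_{\tau+1}\|^2\le\|h_\tau\|^2-\frac{4\mu}n\|r(w_\tau)\|^2+\frac{4\mu^2\|X\|^2}{n^2}\|r(w_\tau)\|^2,$$
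which gives (5.2).

If $y\ne0$, then $0$ lies in no $F_S$, so the problem is benign by Lemma 5.1. By (5.2) the iterates are bounded, $\|h_\tau\|$ converges, and $D(w_\tau)\to0$. They therefore converge to $0$ or to $w^*$. If they converge to $0$ and $\|h_0\|\le1$, then $\|h_\tau\|=1$ and $r(w_\tau)=0$ for all $\tau$. This forces $w_1=0$, contradicting $r(0)=-y/2\ne0$. ∎

We use Gordon's comparison inequality in the following form.

**Lemma 5.3 ([20, 21]).** *Let $G\in\mathbb R^{m\times p}$, $\zeta\in\mathbb R^m$ and $g\in\mathbb R^p$ have independent standard normal entries. For any $\mathcal U\subset\mathbb R^p\times\mathbb R^m$ and $t\in\mathbb R$,*
$$\mathbb P\Big(\inf_{(v,b)\in\mathcal U}\|Gv+b\|<t\Big)\le2\,\mathbb P\Big(\inf_{(v,b)\in\mathcal U}\big[\big\|\,\|v\|\zeta+b\,\big\|-\langle g,v\rangle\big]<t\Big).$$

The case of general $\mathcal U$ follows from the finite case by exhausting a countable dense subset. We also use Gaussian concentration, the Bernstein, Chernoff and Vapnik–Chervonenkis inequalities, and the standard bounds on singular values of Gaussian matrices [27].

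### 5.2 The exact count (Proof of Theorem 3.1)

#### 5.2.1 General position

For $S\subset\{1,\dots,n\}$ let $E_S=\{w:\langle x_i,w-w^*\rangle=0\text{ for }i\in S\}$. Almost surely every $\xi_i$ is nonzero and any $d$ or fewer features are linearly independent. The following also holds almost surely.

(∗) *If $S,J$ are disjoint, $J\ne\emptyset$ and $|S|+|J|>d$, then no nonzero $w\in E_S$ is orthogonal to all $x_j$ with $j\in J$.*

To see this, fix $j\in J$. Any $d$ of the remaining equations determine a single vector, which is independent of $x_j$. If it is nonzero, it is almost surely not orthogonal to $x_j$.

Now let $w\ne0$ be a partial fit, and put $S=\{i:z_i>0\}$ and $J=\{i:z_i=0\}$. By (∗), either $J=\emptyset$ or the features indexed by $S\cup J$ are linearly independent. So a small perturbation of $w$ within $E_S$ makes $z_i<0$ for every $i\notin S$. In particular $F_S\neq\emptyset$.

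#### 5.2.2 Counting sign patterns

Write $x_i=\varepsilon_i\tilde x_i$ with $\varepsilon_i=\operatorname{sgn}\xi_i$. By symmetry, $\varepsilon$ is uniform on $\{\pm1\}^n$ and independent of the $\tilde x_i$. Condition on the $\tilde x_i$ and fix $S$ with $|S|=k$.

The hyperplanes $\tilde x_i^\perp$, $i\notin S$, cut $E_S$ into open cells that do not depend on $\varepsilon$. By Lemma 5.1 and Section 5.2.1, $S$ indexes a trap exactly when the following three conditions hold:

- $\varepsilon_i=1$ for all $i\in S$;
- $(-\varepsilon_i)_{i\notin S}$ is the sign vector of one of the cells;
- $S\neq P$, that is, this cell is not the one containing $w^*$.

If there are $c_k$ cells, the probability is therefore $2^{-n}(c_k-1)$.

For $k\ge d$ we have $E_S=\{w^*\}$ and $c_k=1$. For $1\le k<d$, the affine space $E_S$ has dimension $d-k$ and misses the origin, so by (∗) the $n-k$ hyperplanes are in affine general position in it. For $k=0$ they form a generic central arrangement. Schläfli's formulas for these two kinds of arrangement (see [17, 18]) give
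$$c_k=\sum_{j=0}^{d-k}\binom{n-k}{j}\quad(1\le k<d),\qquad c_0=2\sum_{j=0}^{d-1}\binom{n-1}j=\sum_{m=0}^d\binom nm-\binom{n-1}d.$$
Grouping terms by $m=k+j$,
$$\sum_{k=1}^{d-1}\binom nk(c_k-1)=\sum_{m=1}^d\binom nm\sum_{k=1}^{m-1}\binom mk=\sum_{m=1}^d(2^m-2)\binom nm.$$
Adding $c_0-1$ proves (3.2).

#### 5.2.3 Convergence

The event $\{N=0,\ |P|\ge d\}$ fails with probability at most $\mathbb EN+2^{-n}\sum_{m<d}\binom nm$, which is at most (3.3). On this event, Section 5.2.1 shows that every nonzero partial fit lies in $E_P=\{w^*\}$. Hence Lemma 5.2 applies.

If $w_0=0$, then (5.2) gives $\|h_1\|<1$. Near $w^*$ we have $D(w)\ge\|X_Ph\|$, where the submatrix $X_P$ of rows indexed by $P$ has rank $d$. Elsewhere on the ball $\|h\|\le\|h_1\|$, the function $D$ is continuous and positive. By compactness, $D(w)\ge\kappa\|h\|$ on this ball for some $\kappa>0$. The linear rate now follows from (5.2). ∎

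### 5.3 Convex constraints (Proof of Theorem 3.2)

#### 5.3.1 The expected distance to a partial fit

For $x\sim\mathcal N(0,I)$ put
$$\Delta_w=\min(\langle x,w\rangle_+,|\langle x,h\rangle|),\qquad\Psi(w)=\mathbb E\Delta_w^2=\tfrac1n\mathbb ED(w)^2.$$
The symmetry $x\mapsto-x$ gives
$$\Psi(w)=\tfrac12\,\mathbb E\min\big(\langle x,w\rangle^2,\langle x,h\rangle^2\big).\tag{5.3}$$

**Lemma 5.4.** *For all $a,b>0$,*
$$\Lambda(a,b)\,\Psi(w)\ge\min(a\|h\|^2,\ b\|w\|^2),$$
*with equality if $w\perp h$ and $a\|h\|^2=b\|w\|^2$.*

**Proof.** By Šidák's inequality [25], centered jointly Gaussian variables $U,V$ satisfy
$$\mathbb P(|U|>t,\,|V|>t)\ge\mathbb P(|U|>t)\,\mathbb P(|V|>t).$$
Integrating in $t$, (5.3) is at least $\frac12\mathbb E\min(\|h\|^2g_0^2,\|w\|^2g_1^2)$, with equality if $w\perp h$. If $M$ is the minimum in the statement, then $\|h\|^2\ge M/a$ and $\|w\|^2\ge M/b$. Now apply Definition 2.3. ∎

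Taking $a=b=1$ yields
$$\|w_\perp\|^2\le\min(\|w\|,\|h\|)^2\le6\Psi(w),\qquad\mathbb E\Delta_w^4\le3\min(\|w\|,\|h\|)^4\le108\,\Psi(w)^2.\tag{5.4}$$

#### 5.3.2 A uniform lower bound (part (i))

**Lemma 5.5.** *Let $\mathcal T\subset\mathbb R^d$, $\delta\in(0,1)$ and $g\sim\mathcal N(0,I_d)$. Suppose that, with probability at least $1-p_0$,*
$$\langle g,w_\perp\rangle\le(1-\delta)\sqrt{n\Psi(w)}\quad\text{for all }w\in\mathcal T.$$
*Then $D(w)\ge\frac\delta2\sqrt{n\Psi(w)}$ for all $w\in\mathcal T$ with probability at least $1-2p_0-Ce^{-cn}$, where $C,c$ depend only on $\delta$.*

**Proof.** We may remove $0$ and $w^*$ from $\mathcal T$, so that $\Psi>0$. In law, $Xw=\langle w,w^*\rangle\xi+Gw_\perp$ with $G$ standard Gaussian and independent of $\xi$. Condition on $\xi$ and apply Lemma 5.3 to the pairs
$$\Psi(w)^{-1/2}\big(w_\perp,\ \langle w,w^*\rangle\xi-u\big),\qquad w\in\mathcal T,\ u\in\mathcal A.$$
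It then suffices to show that, with high probability, for all $w$,
$$\tilde D(w):=\operatorname{dist}\big(\langle w,w^*\rangle\xi+\|w_\perp\|\zeta,\ \mathcal A\big)\ge(1-\delta/2)\sqrt{n\Psi(w)}.$$

As in (5.1), $\tilde D(w)^2=\sum_i\Delta_{w,i}^2$, where the $\Delta_{w,i}$ are independent copies of $\Delta_w$. The event $\Delta_{w,i}>t$ says that $(\xi_i,\zeta_i)$ lies in a Boolean combination of three half-planes of $\mathbb R^2$. These sets form a class of bounded VC dimension. Hence, for fixed $\eta>0$, with high probability the empirical frequency of each such event is within $\eta$ of its probability. Integrating over $0\le t\le T\sqrt{\Psi(w)}$ and using (5.4),
$$\frac{\tilde D(w)^2}n\ge\mathbb E\min\big(\Delta_w^2,T^2\Psi(w)\big)-\eta T^2\Psi(w)\ge\Big(1-\frac{108}{T^2}-\eta T^2\Big)\Psi(w).$$
Choose $T$ large and then $\eta$ small. ∎

**Corollary 5.6.** *Let $\mathcal T\subset\mathbb R^d$ be any set. Suppose the cones generated by $\mathcal T-w^*$ and by $\mathcal T$, intersected with $\mathcal B^d$, have squared widths at most $a$ and $b$. If $n\ge(1+\epsilon)\Lambda(a,b)$, then with high probability*
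$$D(w)\ge c\sqrt n\,\min(\|w\|,\|h\|)\quad\text{for all }w\in\mathcal T.\tag{5.5}$$

**Proof.** Let $W_0,W_1$ be the suprema of $\langle g,u_\perp\rangle$ over $u$ in the two truncated cones. By Jensen's inequality their means are at most $\sqrt a$ and $\sqrt b$. So with high probability
$$W_0^2\le a':=(\sqrt a+\eta\sqrt n)^2,\qquad W_1^2\le b':=(\sqrt b+\eta\sqrt n)^2.$$
Since $w_\perp=h_\perp$, Lemma 5.4 gives
$$\langle g,w_\perp\rangle\le\min(W_0\|h\|,W_1\|w\|)\le\sqrt{\Lambda(a',b')\Psi(w)}.$$
By (2.1), $a,b\le n$. Since $\Lambda$ is homogeneous and uniformly continuous on bounded sets, we can choose $\eta=\eta(\epsilon)$ so that $\Lambda(a',b')\le n/(1+\epsilon/2)$. Apply Lemma 5.5 and (5.4). ∎

Part (i) follows from Corollary 5.6 with $\mathcal T=\mathcal K$ and Lemma 5.2.

#### 5.3.3 Optimality (part (ii))

We place a small ball of very high dimension at the equality case of Lemma 5.4. Let $\mathbb R^d=\mathbb R^2\oplus\mathbb R^p$ with $p=n^2$, and let $w^*=e_1$. Choose $\bar w\in\mathbb R^2$ orthogonal to $\bar h=\bar w-w^*$, with
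$$\|\bar w\|^2=\frac a{a+b},\qquad\|\bar h\|^2=\frac b{a+b}.$$
Put $M=ab/(a+b)$. Lemma 5.4 gives $\Psi(\bar w)=M/\Lambda(a,b)<M$. Fix $R>0$ with $\Psi(\bar w)<R^2<M$, and set
$$\mathcal K=\operatorname{conv}\Big(\{0,w^*\}\cup\{\bar w+u:\ u\in\mathbb R^p,\ \|u\|\le R\sqrt{n/p}\}\Big).$$

A point of $\mathcal K$ has the form $w=\lambda w^*+t(\bar w+u)$ with $\lambda,t\ge0$ and $\lambda+t\le1$. Since $\langle w^*,\bar w\rangle\ge0$, we have $\|w\|\ge t\|\bar w\|$. For $g=(g',g'')\in\mathbb R^2\oplus\mathbb R^p$ this gives
$$\langle g,w\rangle\le\|w\|\Big(\|g'\|+\frac{R\sqrt{n/p}}{\|\bar w\|}\|g''\|\Big).$$
Hence $\sqrt{n_1}\le\sqrt2+R\sqrt n/\|\bar w\|\le\sqrt{bn}$ for large $n$. Similarly, $h=-(1-\lambda-t)w^*+t(\bar h+u)$ and $\langle -w^*,\bar h\rangle\ge0$, so $n_0\le an$.

With high probability, the $n\times p$ block of $X$ has all $n$ singular values at least $\sqrt p-2\sqrt n$. Then $X\mathcal K$ contains the ball of radius $R(\sqrt n-2)$ around $X\bar w$. By (5.1) and Bernstein's inequality, $D(\bar w)$ is strictly smaller than this radius with high probability.

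Take a point of $\mathcal A$ nearest to $X\bar w$ and decrease its nonpositive coordinates slightly. The result lies in $X\mathcal K$, and so gives a point of some $\mathcal K\cap F_S$. This $S$ omits every $i$ with $\langle x_i,\bar w\rangle<0<y_i$. Such an $i$ exists with high probability because $\bar w$ is not parallel to $w^*$. Thus $S\ne P$, and we have found a trap.

#### 5.3.4 Lower bounds (part (iii))

Let $\mathcal C\subset\mathbb R^d$ be a closed convex cone with polar $\mathcal C^\circ$, and let $Y$ be an $m\times d$ standard Gaussian matrix. Suppose $\mathcal V\subset\mathbb S^{m-1}$ satisfies $\omega(\mathcal V)\le\omega(\mathcal C\cap\mathcal B^d)-c\sqrt n$. Apply Lemma 5.3 to $Y^T$ and $\mathcal V\times\mathcal C^\circ$. Using $\operatorname{dist}(\zeta,\mathcal C^\circ)=\sup_{w\in\mathcal C\cap\mathcal B^d}\langle\zeta,w\rangle$ and Gaussian concentration, we find that with high probability
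$$\text{no }u\in\mathcal V\text{ satisfies }\langle u,Yw\rangle\ge0\text{ for all }w\in\mathcal C.\tag{5.6}$$

Suppose $n\le(2-\epsilon)n_1$. Take $Y=X$, $\mathcal C=\mathcal C_1$ and $\mathcal V=\mathbb S^{n-1}\cap\mathbb R^n_+$, whose width is at most $\sqrt{n/2}$. By (5.6) and the separating hyperplane theorem, the cone generated by $X\mathcal K$ meets the open negative orthant. So $\mathcal K\cap F_\emptyset\ne\emptyset$, and this is a trap when $y\ne0$.

Suppose $n\le(2-\epsilon)n_0$. Form $Y$ by multiplying the rows of $X_P$ by independent random signs and appending one fresh Gaussian row. Given $P$, this matrix is standard Gaussian, and $m=|P|+1$ concentrates around $n/2$. By (5.6) with $\mathcal C=\mathcal C_0$ and $\mathcal V=\mathbb S^{m-1}$, the convex cone generated by $Y(\mathcal K-w^*)$ is all of $\mathbb R^m$. Since it contains the last basis vector, some nonzero $h\in\mathcal K-w^*$ has $X_Ph=0$. Then $\mathcal L(w^*+th)=0$ for small $t>0$. ∎

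### 5.4 The $\ell_1$ constraint (Proof of Theorem 3.3)

Here $\mathcal K=\sqrt s\,\mathcal B_1^d$, where $\mathcal B_1^d$ is the unit $\ell_1$ ball. Since $1\le s\le k\le n$, we have $1\le\theta\le n/C_0$ and $Q\le n$.

#### 5.4.1 Lower bound

We use the $\ell_1$ quotient property [26, Section 11.3]. It states that for $d\ge2n$, with high probability $X\mathcal B_1^d\supset c_1\sqrt{\log(ed/n)}\,\mathcal B^n$, where $c_1\in(0,1)$ is a numerical constant. Thus $X\mathcal K\supset c_1\sqrt\theta\,\mathcal B^n$.

Let $t=(c_1^2\theta/n)^{1/3}\le1$ and $I=\{i:0<y_i\le t\}$. Each index belongs to $I$ with probability between $0.34t$ and $0.4t$, and $nt=c_1^{2/3}Q$. So $nt/4\le|I|\le nt/2$ with probability at least $1-2e^{-cQ}$.

On this event every $S\subset I$ satisfies $\sum_{i\in S}y_i^2\le nt^3/2<c_1^2\theta$. The vector equal to $y$ on $S$ and to a sufficiently small negative number elsewhere therefore lies in $X\mathcal K$. By Lemma 5.1, $N\ge2^{|I|}-1$.

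#### 5.4.2 Upper bound

For $1\le q\le d$, the set $\mathcal V_q=\sqrt q\,\mathcal B_1^d\cap\mathcal B^d$ satisfies $\omega^2(\mathcal V_q)\le Cq\log(ed/q)$ [28]. Take $q=\kappa n/\log(ed/n)$, so that $q\log(ed/q)\le\kappa(2+\log(1/\kappa))n$. Fix a numerical $\kappa$ small enough that $\omega^2(\mathcal V_q)\le n/12$. For $C_0$ large we have $q\geq1$. We also have $n_0\le n/12$, because $\mathcal C_0\cap\mathcal B^d\subset\mathcal V_{4k}$.

Let $R=\sqrt{s/q}=\sqrt{\theta/(\kappa n)}$ and $\mathcal T=\{w\in\mathcal K:\|w\|\ge R\}$. Every $w\in\mathcal T$ has $w/\|w\|\in\mathcal V_q$, so Corollary 5.6 applies with $a=b=n/12$. Hence, with high probability, every trap lies in $\mathcal K\cap R\mathcal B^d=R\mathcal V_q$. This proves the claim about their location.

Chevet's inequality gives $\mathbb E\sup_{v\in\mathcal V_q}\|Xv\|\le\sqrt n+\omega(\mathcal V_q)$, so this supremum is at most $2\sqrt n$ with high probability. Every $S$ that indexes a trap then satisfies $\sum_{i\in S}y_i^2\le4nR^2=4\theta/\kappa$. Consequently, for any $\beta>0$,
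$$N\le e^{4\beta\theta/\kappa}\prod_{i=1}^n\big(1+e^{-\beta\xi_i^2}\big).$$
The product has mean $(1+(1+2\beta)^{-1/2})^n\le e^{n/\sqrt\beta}$. Choose $\beta=(n/\theta)^{2/3}$, so that $\beta\theta=n/\sqrt\beta=Q$. By Markov's inequality, the product is at most $e^{2Q}$ with probability at least $1-e^{-Q}$. ∎

### 5.5 The unconstrained Gaussian problem (Proof of Theorem 3.4)

#### 5.5.1 Absence of traps

Let $v=2w-w^*$, and let $t$ be the cosine of its angle with $w^*$. By (5.3),
$$8\Psi(w)=\mathbb E\big(|\langle x,v\rangle|-|\langle x,w^*\rangle|\big)^2=\|v\|^2-2\varphi(t)\|v\|+1\ge\|v\|^2\big(1-\varphi(t)^2\big),$$
where $\varphi(t)=\frac2\pi(\sqrt{1-t^2}+t\arcsin t)$.

Since $\varphi'=\frac2\pi\arcsin$, the function $\varphi^2$ is a power series in $t^2$ with nonnegative coefficients. It is therefore convex in $t^2$, which gives $\varphi(t)^2\le\frac4{\pi^2}(1-t^2)+t^2$. As $\|v\|^2(1-t^2)=4\|w_\perp\|^2$, we obtain
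$$\Psi(w)\ge\frac{\pi^2-4}{2\pi^2}\|w_\perp\|^2.$$
For any fixed $\eta>0$, $\|g\|\le\sqrt d+\eta\sqrt n$ with high probability. Lemma 5.5 thus gives (5.5) with $\mathcal T=\mathbb R^d$, and the problem is benign.

With high probability we also have $\|X\|\le2\sqrt n$ and $\|y\|^2\ge0.4n$. Then $\mu=1/8$ is admissible, and (5.2) gives $\|h_\tau\|^2\le39/40$ for $\tau\ge1$. Hence $\|w_\tau\|\ge c\|h_\tau\|$, and (5.2) and (5.5) give the stated rate.

#### 5.5.2 Existence of traps

We choose $S$ by looking at one direction that depends on the data. We then show that the convex set $F_S$ is nonempty.

Let $w^*=e_1$, $\gamma=1/2.05$ and $p=\lceil\gamma n\rceil-1\le d-1$. Let $G$ consist of columns $2,\dots,p+1$ of $X$, and put $\Pi=I-\mathbf 1\mathbf 1^T/n$. The vector $G^T\mathbf 1/n$ is independent of $\Pi G$, and its norm $\beta$ tends to $\sqrt\gamma$ in probability. Rotating $\mathbb R^p$ does not change the column space of $G$, so we may assume
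$$G=[\,b,\ \Pi G'\,],\qquad b=\Pi\eta-\beta\mathbf 1.$$
Here $\eta\in\mathbb R^n$ and $G'\in\mathbb R^{n\times(p-1)}$ are standard Gaussian, and $\xi,\eta,\beta,G'$ are independent. Define
$$S=\{i:\xi_i>0,\ \eta_i>1\},\qquad\mathcal Z=\{z:\ z_S=\lambda\xi_S\text{ for some }\lambda>0,\ \ z_i<0\text{ for }i\notin S\}.$$
With probability tending to one, $S\ne P$. If the column space of $G$ meets $\mathcal Z$, then rescaling gives a point of $F_S$, and hence a trap.

Otherwise, separation gives $u\ne0$ such that $G'^T\Pi u=0$ and
$$\langle u,b\rangle=0,\qquad\langle u,z\rangle\le0\ \text{ for all }z\in\overline{\mathcal Z}.\tag{5.7}$$
Since $\langle\mathbf 1,b\rangle\ne0$, we may normalize $\|\Pi u\|=1$. The set of such $u$ satisfying (5.7) is independent of $G'$. By Lemma 5.3 applied to $G'^T$, and because $0.485<\gamma$, it suffices to prove the following. For an independent $g\sim\mathcal N(0,I_n)$, with probability tending to one,
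$$\langle g,\Pi u\rangle\le\sqrt{0.485\,n}\quad\text{for all }u\text{ satisfying (5.7) and }\|\Pi u\|=1.\tag{5.8}$$

For $t\in[0.55,1]$ put $q=g+t\eta$. Define $z\in\overline{\mathcal Z}$ by $z_i=t\xi_i$ on $S$ and $z_i=\min(q_i,0)$ off $S$, and let $f_t=\Pi q-z$. By (5.7),
$$\langle g,\Pi u\rangle\le\langle\Pi g+tb-z,u\rangle=\langle f_t-t\beta\mathbf 1,u\rangle.$$
If the entries of $f_t$ have average $t\beta$, the right side equals $\langle\Pi f_t,\Pi u\rangle$. In that case
$$\langle g,\Pi u\rangle\le\big(\|f_t\|^2-nt^2\beta^2\big)^{1/2}.\tag{5.9}$$

By the law of large numbers and Lipschitz dependence on $t$, the first two empirical moments of $f_t$ converge uniformly in $t$ to those of
$$V_t=q_+-\mathbb 1_A\,(t\xi+q_-),\qquad A=\{\xi>0,\ \eta>1\}.$$
From here on $g,\xi,\eta$ are independent standard normal scalars and $q=g+t\eta$. Direct integration gives
$$\mathbb P(A)=\mathbb E[\xi^2;A]=0.07932\ldots,\qquad\mathbb E[\xi;A]=0.06329\ldots,\qquad\mathbb E[\xi\eta;A]=0.09653\ldots.$$
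On $A$ we have $q_-\le(g+0.55)_-$. The latter variable is independent of $A$, and its first two moments are below $0.183$ and $0.191$. Therefore
$$\sqrt{\frac{1+t^2}{2\pi}}-0.064\,t-0.015\le\mathbb EV_t\le\sqrt{\frac{1+t^2}{2\pi}},$$
$$\mathbb EV_t^2=\frac{1+t^2}2-t^2\,\mathbb E[2\xi\eta-\xi^2;A]+\mathbb E[q_-^2;A]\le0.5152+0.3863\,t^2.$$

The first display gives $\mathbb EV_{0.55}>0.40>0.55\sqrt\gamma$ and $\mathbb EV_1<0.57<\sqrt\gamma$. By continuity, with probability tending to one there is $t\in[0.55,1]$ for which $f_t$ has average $t\beta$. Since $\gamma>0.4878$, the second display gives
$$\mathbb EV_t^2-\gamma t^2\le0.5152-0.1015\,t^2<0.4846$$
throughout this interval. Together with (5.9), this proves (5.8). ∎
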